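# A 0.7504-APPROXIMATE ALGORITHM FOR THE MULTIPLE-CHOICE CONTINUOUS KNAPSACK PROBLEM WITH MANY KNAPSACKS

Claude

*Autonomous unpublished manuscript*

**Abstract** In the multiple-choice continuous knapsack problem, variables $0\le x_{ij}\le 1$ are divided into classes, at most one variable in each class may be positive, and a linear profit is maximized under one capacity constraint. Ibaraki's breadth-1 search attains 3/4 of the optimum. We ask whether this ratio survives when there are arbitrarily many knapsacks, each variable drawing on one of them. It does, and it can be exceeded. For arbitrary nonnegative profits and weights, we give a deterministic polynomial time algorithm that attains 0.7504 times the optimum, although the natural LP relaxation has worst case ratio exactly 3/4. The algorithm fills a few knapsacks from the configuration LP and rounds the others with a quadratic loss. Its analysis rests on an inequality which limits how much two knapsacks can disturb each other.

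## 1. Introduction

We study the following problem.

(1.1A) $\quad P$: maximize $z=\sum_{i=1}^n\sum_{j=1}^{m_i}c_{ij}x_{ij}$

(1.1B) $\quad$ subject to $\sum_{(i,j)\in E_k}a_{ij}x_{ij}\le b_k,\quad k=1,2,\dots,K,$

(1.1C) $\quad 0\le x_{ij}\le 1$ for all $i$ and $j$,

(1.1D) $\quad x_{ij}x_{ij'}=0$ for all $i$ and all $j\ne j'$.

The $a_{ij}$ and $c_{ij}$ are nonnegative integers, the $b_k$ are positive integers, and $E_1,\dots,E_K$ partition the set $E$ of all index pairs. The number $K$ is part of the input. One may think of jobs, each of which must use a single server in a single mode, but may be served in part.

The case $K=1$ was introduced in [8]. Ibaraki [7] proved it NP-complete and gave two approximate methods: breadth-1 search, with ratio 3/4, and a polynomial time approximation scheme. Both start from an LP solution in which only one class violates (1.1D). With many knapsacks there can be many such classes, and they interact. Can the ratio 3/4 still be attained, and is it the limit?

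The best guarantee for general $K$ that we know from the literature is $1-1/e-\varepsilon\approx0.632$. It follows from the configuration LP methods of Fleischer, Goemans, Mirrokni and Sviridenko [5] and Feige [3]. Feige and Vondrák [4] exceed $1-1/e$ by a small constant for the related submodular welfare and generalized assignment problems.

More is known when $c_{ij}=a_{ij}$ throughout. Then $P$ is the *maximum budgeted allocation* problem. Chakrabarty and Goel [2] and Srinivasan [14] attained the ratio 3/4 for it. Kalaitzis [9], following [10], attained $3/4+\delta$ for some small constant $\delta>0$; see [15] for a recent account. Any constant ratio above 15/16 is NP-hard to attain in this case [2]. Hence the approximation scheme of [7] has no counterpart for general $K$, unless P = NP.

In this paper we pass 3/4 with no relation assumed between profits and weights, and with any number of variables of a class in the same knapsack. **A deterministic polynomial time algorithm obtains a feasible solution of $P$ whose value is at least 0.7504 times the optimum** (Theorem 6.4). The margin is small, but no positive margin can be proved against the natural LP relaxation (Theorem 4.4). The theorem of [9] is a special case of our result and is not used in the proof.

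Sections 2 and 3 are preparatory. Section 4 rounds any fractional choice of variables, even one that overloads the knapsacks. The loss in each knapsack is at most a quarter of the square of one linear form, whose coefficients are $\sqrt{a_{ij}c_{ij}}$. The algorithm of Section 5 avoids this loss in a few knapsacks by filling them beforehand. This makes the linear forms of the other knapsacks fluctuate, and the obvious estimate of their variances cancels the whole gain. Section 6 shows that, for any two knapsacks, the obvious estimate cannot be tight in both directions.

Several ingredients are borrowed. Keeping one equation for each knapsack until at most two of its variables are fractional is a known device in scheduling and allocation [2, 11, 14], in the tradition of [13]. Sampling from the configuration LP is as in [3, 4, 5]. Shifting fractional mass within a class in order to improve on 3/4 is an idea of [9]. The quadratic loss for general profits and the variance inequality (Lemma 6.1) are, to our knowledge, new.

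An index pair $e=(i,j)$ is called an *option* of *class* $i$. In a sum over options, $i$ always denotes the class of the option being summed. We assume that some profit is positive and, allowing rational data, that

(1.2) $\quad b_k=1$ for all $k$, and $0\le a_e\le1$ for all $e$.

To obtain (1.2), divide each constraint by $b_k$. If then $a_e>1$, use $a_ex_e$ as the variable, which replaces $(a_e,c_e)$ by $(1,c_e/a_e)$. We write $t^+=\max(t,0)$ and $t^-=\max(-t,0)$.

## 2. Selections and Their Values

For $S\subseteq E$, put $a(S)=\sum_{e\in S}a_e$ and $c(S)=\sum_{e\in S}c_e$. Let

$$z_k(S)=\max\Big\{\sum_{e\in S\cap E_k}c_ex_e\ \Big|\ \sum_{e\in S\cap E_k}a_ex_e\le1,\ 0\le x_e\le1\Big\},\qquad z(S)=\sum_k z_k(S).$$

A *selection* is a set containing at most one option of each class. The optimal value $z^0$ of $P$ is the maximum of $z(S)$ over all selections. Since $z_k(S)$ is computed by the greedy rule, it suffices to find a good selection.

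**Lemma 2.1.** For $S\subseteq E_k$ and $t\ge0$, let $A_t(S)$ be the total weight of the options $e\in S$ with $c_e>ta_e$. Then

$$z_k(S)=c(S)-\int_0^\infty (A_t(S)-1)^+\,dt. \tag{2.1}$$

Proof: The greedy rule takes the options of weight zero in full, and the others in decreasing order of $c_e/a_e$. Of the weight whose ratio exceeds $t$, it leaves exactly $(A_t(S)-1)^+$ unpacked. Integration over $t$ gives the profit left unpacked. □

## 3. Two LP Relaxations of P

Let $Y$ be the set of nonnegative vectors indexed by $E$ whose sum over each class is at most 1. The natural relaxation is

(3.1) $\quad\bar P$: maximize $\sum_e c_ex_e$ subject to $x\in Y$ and $\sum_{e\in E_k}a_ex_e\le1$ for all $k$.

The *configuration LP* has a variable $\lambda_{kS}\ge0$ for each knapsack $k$ and each selection $S\subseteq E_k$:

$$\begin{aligned}\hat P:\ &\text{maximize }\textstyle\sum_{k,S}z_k(S)\lambda_{kS}\\ &\text{subject to }\textstyle\sum_S\lambda_{kS}\le1\ \text{ for all }k,\qquad \sum_k\sum_{S\text{ meeting class }i}\lambda_{kS}\le1\ \text{ for all }i.\end{aligned}\tag{3.2}$$

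The optimal values $\bar z$ and $\hat z$ of these problems are both at least $z^0$.

A *configuration* of knapsack $k$ is a selection $S\subseteq E_k$ with $a(S)\le1$. Suppose that a random configuration $S_k$ is given for each $k$. Its *marginals* are $x_e=\Pr(e\in S_k)$ for $e\in E_k$. They satisfy $\sum_{e\in E_k}a_ex_e\le1$. Define

$$h_e=\sqrt{a_ec_e}. \tag{3.3}$$

For any real numbers $t_e$, the Cauchy–Schwarz inequality gives

$$\Big(\sum_{e\in S_k}h_et_e\Big)^2\le\sum_{e\in S_k}c_et_e^2,\qquad \Big(\sum_{e\in E_k}h_ex_et_e\Big)^2\le\sum_{e\in E_k}c_ex_et_e^2. \tag{3.4}$$

The next lemma uses standard methods, and its proof is deferred to Appendix A.

**Lemma 3.1.** Let $\varepsilon=10^{-6}$. In polynomial time one can construct a problem $P'$ satisfying (1.2), and for each knapsack a distribution on polynomially many configurations of $P'$, with the following properties.

(i) All numbers $h_e$ of $P'$ are rational.

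(ii) Any feasible solution of $P'$ can be converted into a feasible solution of $P$ of no smaller value.

(iii) The marginals satisfy $x\in Y$ and $\sum_ec_ex_e\ge(1-\varepsilon)^4\hat z$. Here $Y$ and $c$ refer to $P'$, and $\hat z$ refers to $P$.

## 4. Approximate Solutions by Iterated Rounding

For $y\in Y$, define

$$H_k(y)=\sum_{e\in E_k}h_ey_e,\qquad \Phi_k(y)=\sum_{e\in E_k}c_ey_e-\tfrac14H_k(y)^2,\qquad \Phi(y)=\sum_k\Phi_k(y). \tag{4.1}$$

We shall find a selection of value at least $\Phi(y)$. No capacity constraint is imposed on $y$.

Suppose first that $y$ has at most two fractional components in $E_k$. Let $\Delta_k$ consist of the vectors $\xi\in[0,1]^{E_k}$ that agree with $y$ on its integral components. If there are two fractional components $e$ and $f$, we also require $\xi_e+\xi_f\le1$ when $y_e+y_f\le1$, and $\xi_e+\xi_f\ge1$ otherwise.

Thus $\Delta_k$ is a point, a segment or a triangle, and it contains the restriction of $y$ to $E_k$. Its vertices are 0-1 vectors, which we identify with sets. Let $\ell_k$ be the affine function on $\Delta_k$ that equals $z_k$ at the vertices.

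**Lemma 4.1.** In this situation, $\ell_k(y)\ge\Phi_k(y)$.

Proof: Let $S$ be a random vertex of $\Delta_k$ whose mean is the restriction of $y$. Then $\ell_k(y)=\mathbb E z_k(S)$.

Fix $t$ and put $\bar A_t=\mathbb EA_t(S)$. Two vertices differ by the addition, removal or exchange of one option. By (1.2), all values of $A_t(S)$ therefore lie in an interval $[s,s+1]$ with $s\ge0$. We claim that

$$\mathbb E(A_t(S)-1)^+\le \bar A_t^2/4. \tag{4.2}$$

If $s\ge1$, the left side is $\bar A_t-1\le\bar A_t^2/4$. If $s<1$, convexity gives $(A-1)^+\le s(A-s)$ on $[s,s+1]$, so the left side is at most $s(\bar A_t-s)\le\bar A_t^2/4$.

Summing over options of positive weight in $E_k$, we have

$$\int_0^\infty\bar A_t^2\,dt=\sum_{e,f}a_ey_e\,a_fy_f\min\Big(\frac{c_e}{a_e},\frac{c_f}{a_f}\Big)\le H_k(y)^2,$$

because the minimum of two numbers is at most their geometric mean. The result follows from (2.1) and (4.2). □

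**Algorithm ROUND($y$)**

R1. Declare all knapsacks open.

R2. Close every open knapsack $k$ in which $y$ has at most two fractional components, and record its $\Delta_k$ and $\ell_k$. If $y$ is integral, output its support and halt.

R3. Replace $y$ by an optimal vertex of the following LP, and return to R2:

$$\begin{aligned}&\text{maximize }\textstyle\sum_{k\text{ open}}\sum_{e\in E_k}c_e\xi_e+\sum_{k\text{ closed}}\ell_k(\xi)\\ &\text{subject to }\xi\in Y,\qquad \xi_e=y_e\text{ whenever }y_e\in\{0,1\},\\ &\qquad H_k(\xi)=H_k(y)\text{ for open }k,\qquad \xi|_{E_k}\in\Delta_k\text{ for closed }k.\quad\square\end{aligned}$$

**Lemma 4.2.** The vertex found in R3 is integral, or has at most two fractional components in some open knapsack.

Proof: Suppose not, and let $F\ne\emptyset$ be the set of fractional components. At a vertex, the tight constraints restricted to $F$ have rank $|F|$.

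A tight class constraint that meets $F$ contains at least two members of $F$. Hence there are at most $|F|/2$ such constraints.

Each knapsack supplies at most one further tight constraint meeting $F$. For a closed knapsack this is $\xi_e+\xi_f=1$, with both $e$ and $f$ in $F$. An open knapsack contains at least three members of $F$. Hence there are at most $|F|/2$ of these constraints as well.

Both counts must therefore equal $|F|/2$. Then $F$ is partitioned into pairs by the class constraints, and also by the constraints $\xi_e+\xi_f=1$. Each of the two families sums to the all-ones vector on $F$. The rank is thus less than $|F|$, a contradiction. □

**Theorem 4.3.** For every $y\in Y$, ROUND($y$) outputs a selection $S$ contained in the support of $y$, with $z(S)\ge\Phi(y)$. It runs in polynomial time if $y$ and the $h_e$ are rational.

Proof: Consider the quantity

$$\sum_{k\text{ open}}\Phi_k(y)+\sum_{k\text{ closed}}\ell_k(y).$$

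It starts at $\Phi(y)$. It does not decrease in R2, by Lemma 4.1. It does not decrease in R3, since the current $y$ is feasible there and $H_k$ is unchanged for open $k$. At termination all knapsacks are closed and $y$ is a vertex of every $\Delta_k$, so the quantity equals $z(S)$. Zero components stay zero throughout.

By Lemma 4.2, R3 is executed at most $K+1$ times. The coefficients of its LPs come from the data and the initial values $H_k(y)$, so their lengths are polynomially bounded. □

This determines the strength of $\bar P$, and shows why $\hat P$ is needed below.

**Theorem 4.4.** Under (1.2), $z^0\ge\frac34\bar z$. Equality holds for a problem with $K=2$.

Proof: If $y$ is optimal for $\bar P$, then $H_k(y)^2\le\sum_{e\in E_k}c_ey_e$ by the Cauchy–Schwarz inequality. Hence $\Phi(y)\ge\frac34\bar z$, and Theorem 4.3 applies.

For equality we use the example of [2]. One class has an option with $a=c=1$ in each of the two knapsacks. Each knapsack also has a class of its own, with a single option $a=c=1/2$. Then $\bar z=2$ and $z^0=3/2$. □

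## 5. Approximate Algorithm by Partial Fixing

From now on we work in the problem $P'$ of Lemma 3.1. Let $S_1,\dots,S_K$ be independent random configurations with the distributions given there. Let $x$ be their marginals, and discard the options with $x_e=0$. Put $V=\sum_ec_ex_e$.

Let $X_{ik}$ be 1 if $S_k$ meets class $i$, and 0 otherwise. Its mean $p_{ik}$ is the sum of $x_e$ over the options of class $i$ in $E_k$. Thus $\sum_kp_{ik}\le1$. From $p=p_{ik}$ define $u_{ik}$, $q_{ik}$ and $d_{ik}$ by

$$(u,q,d)=\begin{cases}\Big(\dfrac p{1-p},\ \dfrac p{1-p},\ 0\Big)&\text{if }p\le\frac12,\\[2mm] \Big(1,\ \dfrac{1-p}p,\ p-\dfrac1{4p}\Big)&\text{if }p>\frac12.\end{cases}\tag{5.1}$$

In both cases $0\le u\le1$, and

$$(1+u)(1-p)=\min\{1,\,2(1-p)\},\qquad u\le2p,\qquad u^2(1-p)=qp. \tag{5.2}$$

We construct two solutions.

**The first solution.** Declare each knapsack *fixed* with probability $\eta=1/24$, independently of everything else, and *free* otherwise. Order the options by decreasing profit, breaking ties arbitrarily, and write $e\succ f$ if $e$ comes before $f$.

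A class is *claimed* if it is met by the configuration of a fixed knapsack. For each claimed class, take the first of its options that occurs in such a configuration. Let $C$ be the set of options taken. The unclaimed classes are shared among the free knapsacks as follows:

$$\mu_{ik}=\begin{cases}(1+u_{ik})(1-X_{ik})&k\text{ fixed},\\1&k\text{ free},\end{cases}\qquad y_e=\begin{cases}x_e\prod_l\mu_{il}&e\text{ in a free knapsack},\\0&\text{otherwise}.\end{cases}\tag{5.3}$$

Finally, put

$$Z=c(C)+\Phi(y). \tag{5.4}$$

**Lemma 5.1.** For every outcome, $y\in Y$, and the union of $C$ with the output of ROUND($y$) is a selection of value at least $Z$.

Proof: On a claimed class, $y$ vanishes. On an unclaimed class $i$, its sum is at most

$$\Big(1-\sum_{l\text{ fixed}}p_{il}\Big)\prod_{l\text{ fixed}}(1+u_{il})\le\prod_{l\text{ fixed}}(1-p_{il})(1+u_{il})\le1.$$

Hence $y\in Y$. The output of ROUND($y$) uses only unclaimed classes and free knapsacks. The options of $C$ in a fixed knapsack belong to one configuration, so they fit in full. Theorem 4.3 completes the proof. □

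**The second solution.** This solution favors the options that the first one treats badly. Call $e$ and $f$ *rivals*, written $e\sim f$, if they belong to the same class and to different knapsacks. For rivals $e\in E_k$ and $f\in E_l$ of class $i$, put

$$u=u_{il},\qquad v=u_{ik},\qquad w=(1-u)(1-v).$$

With $[\,\cdot\,]$ denoting the indicator of a statement, define

$$L(e,f)=\eta[f\succ e]+d_{il}+\frac5{16}\Big(1+\frac w{23}\Big)\Big\{\Big(1+\frac{uv}3\Big)^2[e\succ f]+q_{il}\Big(1-\frac v3\Big)^2\Big\}. \tag{5.5}$$

The three terms will account for conflicts between fixed knapsacks, for a decrease in the mean of $y_e$, and for variance. Let

$$L_e=\sum_{f\sim e}x_fL(e,f),\qquad \theta_e=L_e-\frac29,\qquad y'_e=x_e\Big(1+\frac{\theta_e}{11}\Big). \tag{5.6}$$

Lemma 6.3 will show that $y'\in Y$.

**Algorithm FIX($P$)**

F1. Compute $P'$ and the distributions of Lemma 3.1.

F2. The *state* of a knapsack is either "free" or "fixed with configuration $S$". For $k=1,\dots,K$ in turn, choose the state of $k$ that maximizes the conditional expectation of $Z$, given the states already chosen.

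F3. For the resulting $C$ and $y$, let $S^{(1)}$ be the union of $C$ and the output of ROUND($y$).

F4. Let $S^{(2)}$ be the output of ROUND($y'$).

F5. Convert the better of $S^{(1)}$ and $S^{(2)}$ into a solution of $P$, and halt. □

**Theorem 5.2.** FIX($P$) is deterministic and runs in polynomial time. Moreover, $z(S^{(1)})\ge\mathbb EZ$.

Proof: The variable $Z$ is a linear combination of the terms $[e\in C]$, $y_e$ and $y_ey_f$. Each term is a product of $K$ factors, of which the $k$-th depends only on the state of knapsack $k$. The states are independent and take polynomially many values. Hence the conditional expectations in F2 can be computed exactly in polynomial time.

These conditional expectations never decrease, so F2 ends with $Z\ge\mathbb EZ$. The rest follows from Lemma 3.1, Theorem 4.3 and Lemma 5.1. □

## 6. Analysis of Partial Fixing

Three lemmas lead to the bound. The first treats together the variance that knapsack $l$ causes in $H_k$ and the variance that knapsack $k$ causes in $H_l$. Its point is that a class met by both configurations is charged the larger of its two profits, rather than their sum.

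**Lemma 6.1.** Let $k\ne l$, and let $\alpha_i,\beta_i,\beta'_i$ be nonnegative constants. Put

$$R=\sum_{e\in E_k}h_ex_e(\alpha_i+\beta_i)X_{il},\qquad R'=\sum_{f\in E_l}h_fx_f(\alpha_i+\beta'_i)X_{ik}.$$

Then

$$\begin{aligned}\operatorname{Var}R+\operatorname{Var}R'\le\frac54\Big\{&\sum_{e\in E_k,\ f\in E_l,\ e\sim f}x_ex_f\,\alpha_i^2\max(c_e,c_f)\\ &+\sum_{e\in E_k}c_ex_e\beta_i^2(1-p_{il})+\sum_{f\in E_l}c_fx_f\beta_i'^2(1-p_{ik})\Big\}.\end{aligned}\tag{6.1}$$

Proof: Put $\rho=R-\mathbb ER$, $\rho'=R'-\mathbb ER'$ and $D=\mathbb E\rho^2+\mathbb E\rho'^2$. The variable $\rho$ depends only on $S_l$, and $\rho'$ only on $S_k$, so they are independent. Define

$$U=\sum_{e\in S_k}h_e\alpha_iX_{il},\qquad W=\sum_{e\in S_k}h_e\beta_i(1-X_{il}).$$

Define $U'$ and $W'$ in the same way, exchanging $k$ with $l$ and using $\beta'$ for $\beta$.

The conditional expectation $\mathbb E[U-W\mid S_l]$ differs from $R$ by a constant. Since $U,W\ge0$,

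$$\mathbb E\rho^2=\mathbb E[(U-W)\rho]\le\mathbb E[U\rho^++W\rho^-].$$

The same holds for the primed variables. Define $M\ge0$ by

$$M^2=\sum_{e\in S_k,\ f\in S_l,\ e\sim f}\alpha_i^2\max(c_e,c_f).$$

By (3.4), both $U\le M$ and $U'\le M$. Therefore

$$D\le\mathbb E\big[M(\rho^++\rho'^+)+W\rho^-+W'\rho'^-\big].$$

The Cauchy–Schwarz inequality now gives

$$D^2\le\mathbb E\big[M^2+W^2+W'^2\big]\cdot\mathbb E\big[(\rho^++\rho'^+)^2+(\rho^-)^2+(\rho'^-)^2\big]. \tag{6.2}$$

By independence, the second factor equals $D+2\,\mathbb E\rho^+\,\mathbb E\rho'^+$. Since $\rho$ has mean zero, $\mathbb E\rho^+=\frac12\mathbb E|\rho|\le\frac12(\mathbb E\rho^2)^{1/2}$, and likewise for $\rho'$. The second factor is thus at most $5D/4$.

By (3.4), $W^2\le\sum_{e\in S_k}c_e\beta_i^2(1-X_{il})$, and likewise for $W'$. Hence the first factor of (6.2) is at most the expression in braces in (6.1). □

**Lemma 6.2.**

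$$\mathbb EZ\ge\sum_ec_ex_e\Big\{\frac34+\eta\Big(\frac14-L_e\Big)\Big\}. \tag{6.3}$$

Proof: We estimate three contributions.

(a) *The fixed knapsacks.* An option $e\in E_k$ belongs to $C$ if $k$ is fixed, $e\in S_k$, and no earlier rival occurs in the configuration of a fixed knapsack. By independence and the union bound,

$$\mathbb Ec(C)\ge\eta\sum_ec_ex_e\Big(1-\eta\sum_{f\sim e}x_f[f\succ e]\Big). \tag{6.4}$$

(b) *The means in the free knapsacks.* Condition on the set $T$ of fixed knapsacks, and put $\bar\mu_i=\mathbb E[\prod_l\mu_{il}\mid T]$. At most one $l$ has $p_{il}>1/2$. By (5.2), $\bar\mu_i=2(1-p_{il})$ if such an $l$ lies in $T$, and $\bar\mu_i=1$ otherwise. In both cases

$$\bar\mu_i-\tfrac14\bar\mu_i^2=\tfrac34-\sum_{l\in T}p_{il}d_{il}.$$

Let $k\notin T$, and abbreviate $H_k(y)$ to $H_k$. By (3.4), $\mathbb E[H_k\mid T]^2\le\sum_{e\in E_k}c_ex_e\bar\mu_i^2$. Hence

$$\mathbb E[\Phi_k(y)\mid T]\ge\sum_{e\in E_k}c_ex_e\Big(\frac34-\sum_{l\in T}p_{il}d_{il}\Big)-\frac14\operatorname{Var}(H_k\mid T).$$

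For $k\in T$, both $\Phi_k(y)$ and $H_k$ vanish. Averaging over $T$ and using $\eta(1-\eta)\le\eta$, we obtain

$$\mathbb E\Phi(y)\ge\sum_k\sum_{e\in E_k}c_ex_e\Big(\frac34(1-\eta)-\eta\sum_{l\ne k}p_{il}d_{il}\Big)-\frac14\sum_k\mathbb E\operatorname{Var}(H_k\mid T). \tag{6.5}$$

(c) *The variances.* We use the Efron–Stein inequality [1, Theorem 3.1]. It states that a square-integrable function $H$ of independent variables satisfies $\operatorname{Var}H\le\sum_l\mathbb E\operatorname{Var}_lH$, where $\operatorname{Var}_l$ is the variance in the $l$-th variable with the others held constant. Given $T$, apply it to $H_k$ as a function of the $S_l$ with $l\in T$. Then collect the terms belonging to each unordered pair $\{k,l\}$.

For such a pair, put $G_i=\prod_{j\ne k,l}\mu_{ij}$. These variables are independent of the states of $k$ and $l$. When $k$ is free and $l$ is fixed,

$$H_k=\sum_{e\in E_k}h_ex_eG_i(1+u_{il})(1-X_{il}).$$

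The symmetric formula holds for $H_l$ when $l$ is free and $k$ is fixed. Each of the two events has probability $\eta(1-\eta)$.

Condition on the $G_i$. Writing $u=u_{il}$ and $v=u_{ik}$, choose

$$\alpha_i=G_i\Big(1+\frac{uv}3\Big),\qquad\beta_i=G_i\,u\Big(1-\frac v3\Big),\qquad\beta'_i=G_i\,v\Big(1-\frac u3\Big).$$

Then $\alpha_i+\beta_i=G_i(1+u)$ and $\alpha_i+\beta'_i=G_i(1+v)$. The pair $\{k,l\}$ therefore contributes $\eta(1-\eta)$ times the mean, over the $G_i$, of the left side of (6.1).

It remains to average $G_i^2$. By (5.2), $\mathbb E\mu_{ij}^2\le1+\eta u_{ij}$ and $\sum_ju_{ij}\le2$. With $w=(1-u)(1-v)$, this gives

$$(1-\eta)\,\mathbb EG_i^2\le\exp\{\eta(1-u-v)\}\le\exp(\eta w)\le1+\frac w{23}.$$

The last step uses convexity and $\exp(1/24)\le24/23$.

In (6.1), substitute $\max(c_e,c_f)=c_e[e\succ f]+c_f[f\succ e]$. Also substitute $u^2(1-p_{il})=q_{il}p_{il}$ and the corresponding identity for $v$. Since $p_{il}$ is the sum of $x_f$ over the rivals of $e$ in $E_l$, summation over all pairs gives

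$$\frac14\sum_k\mathbb E\operatorname{Var}(H_k\mid T)\le\eta\sum_ec_ex_e\sum_{f\sim e}x_fL_3(e,f), \tag{6.6}$$

where $L_3(e,f)$ is the third term of (5.5). Combining (6.4), (6.5) and (6.6) proves (6.3). □

An individual $L_e$ may exceed 1/4. The next lemma shows that the average over a class is smaller.

**Lemma 6.3.** (i) $0\le L_e\le17/16$ for every option $e$.

(ii) $\sum x_eL_e\le\frac29\sum x_e$, where the sums are over any one class.

In particular, $y'\in Y$.

Proof: Let $e\in E_k$ and $f\in E_l$ be rivals of class $i$. Use $u,v,w$ as in (5.5), and put $q=q_{il}$ and $d=d_{il}$. If $p_{il}>1/2$, then $p_{ik}\le1-p_{il}$ and (5.1) give

$$u=1,\quad w=0,\quad 0<v\le q<1,\quad d=\frac1{1+q}-\frac{1+q}4. \tag{6.7}$$

(i) Nonnegativity is clear. Since $\sum_{f\s im e}x_f\le1$, it suffices to prove $L(e,f)\le17/16$. As $\eta<5/16$, we may assume $e\succ f$.

If $p_{il}\le1/2$, the expression in braces in (5.5) is at most $(1+v/3)^2+(1-v/3)^2\le20/9$. Hence $L(e,f)\le\frac5{16}\cdot\frac{24}{23}\cdot\frac{20}9<1$.

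Otherwise (6.7) applies. The expression in braces is

$$1+q+\tfrac23v(1-q)+\tfrac19(1+q)v^2\le1+\tfrac53q.$$

Also $d\le\frac34(1-q)$, because $1/(1+q)\le1-q/2$. Hence $L(e,f)\le\frac34(1-q)+\frac5{16}(1+\frac53q)\le\frac{17}{16}$.

(ii) We prove that

$$L(e,f)+L(f,e)\le\tfrac29B,\qquad\text{where } B=\frac1{1-p_{ik}}+\frac1{1-p_{il}}. \tag{6.8}$$

To deduce (ii), multiply by $x_ex_f$, sum over the unordered pairs of rivals in the class, and use $\sum_{f\sim e}x_f\le1-p_{ik}$. There are two cases.

(a) *Both $p_{ik}$ and $p_{il}$ are at most $1/2$.* Then $B=2+u+v$. The left side of (6.8) is $\frac1{24}+\frac5{16}(1+\frac w{23})Q$, where

$$\begin{aligned}Q&=(1+uv/3)^2+u(1-v/3)^2+v(1-u/3)^2\\ &=1+u+v-\tfrac23uv+\tfrac19uv(u+v+uv)\\ &\le1+u+v-\tfrac13uv=\tfrac13(2B-w).\end{aligned}$$

In particular $Q\le8/3$, so $(1+\frac w{23})Q\le\frac23B-\frac5{23}w$. Moreover, $B+w=3+uv\ge3$. The left side of (6.8) is therefore at most

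$$\frac{B+w}{72}+\frac5{24}B-\frac{25}{368}w\le\frac29B.$$

(b) *One of them, say $p_{il}$, exceeds $1/2$.* Use (6.7) and put $t=1-q$. Then $B=3+v+t/q$, and

$$L(e,f)+L(f,e)=\frac1{24}+d+\frac5{16}\Big\{2+\frac49v+\frac29v^2-t\Big(1-\frac v3\Big)^2\Big\}.$$

Since $(1+q)^2\ge4q$,

$$d=\frac t4+\frac t{2(1+q)}\le\frac{3t}8+\frac t{8q}.$$

It follows that

$$72\Big\{\frac29B-L(e,f)-L(f,e)\Big\}\ge6v-5v^2+\frac{7t}q-27t+\frac52t(3-v)^2.$$

We have $t/q\ge t+t^2$ and $(3-v)^2\ge8-4v$. Since $1-v\ge t$, we also have $6v-5v^2=v+5v(1-v)\ge v^2+5tv$. The right side is therefore at least

$$v^2-5tv+7t^2=\big(v-\tfrac52t\big)^2+\tfrac34t^2\ge0.$$

This proves (6.8).

Finally, (i) gives $y'\ge0$, and (ii) shows that the sum of $y'$ over a class is at most that of $x$. □

**Theorem 6.4.** For every problem $P$ of the form (1.1), FIX($P$) computes in deterministic polynomial time a feasible solution whose value $z^{(A)}$ satisfies

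$$z^{(A)}\ge0.7504\,\hat z\ge0.7504\,z^0.$$

Proof: Put $\Theta=\sum_ec_ex_e\theta_e/V$. By Theorem 5.2 and Lemma 6.2,

$$\frac{z(S^{(1)})}V\ge\frac34+\frac1{24}\Big(\frac1{36}-\Theta\Big). \tag{6.9}$$

By Theorem 4.3 and (3.4),

$$z(S^{(2)})\ge\Phi(y')\ge\sum_ec_ex_e\Big(\frac34+\frac{\theta_e}{22}-\frac{\theta_e^2}{484}\Big).$$

Lemma 6.3(i) gives $-\frac29\le\theta_e\le\frac{121}{144}$, and hence $\theta_e^2\le\frac{89}{144}\theta_e+\frac{121}{648}$. Therefore

$$\frac{z(S^{(2)})}V\ge\frac34+\Big(\frac1{22}-\frac{89}{69696}\Big)\Theta-\frac1{2592}. \tag{6.10}$$

The coefficient of $\Theta$ in (6.10) exceeds 0.044.

If $\Theta\le0.018$, the right side of (6.9) exceeds 0.750407. If $\Theta>0.018$, the right side of (6.10) exceeds $0.75+0.000792-0.000386=0.750406$. By Lemma 3.1,

$$z^{(A)}\ge0.750406\,(1-10^{-6})^4\,\hat z\ge0.7504\,\hat z.$$

The time bound is Theorem 5.2. □

## 7. Discussion

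The ratio 3/4 of breadth-1 search survives the passage to many knapsacks. It is the exact worst case ratio of $\bar P$, but it is not the limit for polynomial time algorithms.

The source of the improvement is clearest when a class is divided equally between two knapsacks, so that $u=v=1$ and $B=4$. To first order in $\eta$, estimating the two variances separately by (3.4) would put 1 on the left side of (6.8). This equals $B/4$ and leaves no gain. Lemma 6.1 replaces it by $\frac5{16}\cdot\frac83=\frac56$.

We do not claim that 0.7504 is sharp. The parameters were chosen so that the inequalities can be checked by hand. The worst case value of $z^0/\hat z$ lies between 0.7504 and $2\sqrt2-2\approx0.828$, the upper bound coming from budgeted allocation [10]. It remains open whether unequal ratios $c_e/a_e$ make this value strictly smaller than it is for budgeted allocation.

## Appendix A. Proof of Lemma 3.1

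We construct $P'$ in two steps.

First, for each option with $a_ec_e>0$, choose a positive rational $h_e$ with $(1-\varepsilon)a_ec_e\le h_e^2\le a_ec_e$, and lower $c_e$ to $h_e^2/a_e$. Every $z_k(S)$ keeps at least a fraction $1-\varepsilon$ of its value.

Second, replace each option $(a_e,c_e)$ by the options $(r\varepsilon a_e,\,r\varepsilon c_e)$ for $r=1,\dots,1/\varepsilon$, in the same class and knapsack. Property (i) holds. So does (ii), since each new option is a fraction of an old one.

Consider a selection $S\subseteq E_k$ after the first step. Its greedy packing has at most one fractional variable, say that of option $e$. Rounding this variable down to a multiple of $\varepsilon$ loses at most $\varepsilon c_e$, and $c_e\le z_k(S)$ by (1.2). The result is a configuration of $P'$ that meets only classes met by $S$.

Now restrict (3.2), written for $P'$, to configurations, whose values are $c(S)$. By the preceding paragraph, the optimal value $z^*$ of this LP is at least $(1-\varepsilon)^2\hat z$. Also $c_{\max}\le z^*\le nc_{\max}$, where $c_{\max}$ is the largest profit in $P'$.

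We solve this LP approximately by the method of [5]. Its dual is

$$\text{minimize }\sum_k\sigma_k+\sum_i\pi_i\quad\text{subject to }\sigma,\pi\ge0,\quad\sigma_k\ge\sum_{e\in S}(c_e-\pi_i), \tag{A1}$$

with one constraint for each configuration $S$ of each knapsack $k$. Maximizing the right side over $S$ is a 0-1 multiple-choice knapsack problem. It can be solved within a factor $1-\varepsilon$ in deterministic polynomial time [12].

For a trial value $\zeta$, add the constraint that the dual objective is at most $\zeta$. Run the ellipsoid method for rational polyhedra [6], using this approximate algorithm to look for violated constraints. In polynomial time, one of two things happens.

(A) A point $(\sigma,\pi)$ is reached at which no violation is found. Then $(\sigma/(1-\varepsilon),\pi)$ is feasible in (A1), so $z^*\le\zeta/(1-\varepsilon)$.

(B) The constraints generated are inconsistent. By LP duality, the primal restricted to the polynomially many configurations generated then has value greater than $\zeta$.

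Try $\zeta=(1-\varepsilon)^rnc_{\max}$ for $r=0,1,2,\dots$ until (B) occurs. It cannot occur for $r=0$, and it must occur once $\zeta<(1-\varepsilon)c_{\max}$. At its first occurrence, the preceding trial shows that $z^*\le\zeta/(1-\varepsilon)^2$.

Solve the restricted primal, and give any unused probability to the empty configuration. The marginals lie in $Y$, and their value exceeds $\zeta\ge(1-\varepsilon)^2z^*\ge(1-\varepsilon)^4\hat z$. This proves (iii). □
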